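# A 12/7-Approximation for the Bottleneck Steiner Tree Problem in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless network has $n$ stations at fixed positions, and the budget allows $k$ more. The task is to place them so that the longest hop needed to connect the network is as short as possible. For the Euclidean plane, Wang and Du gave a 2-approximation, proved that ratios below $\sqrt2$ are NP-hard, and conjectured that $\sqrt3$ is the best ratio achievable in polynomial time. The best earlier ratio known to us is $\sqrt3+\varepsilon$. We give a deterministic algorithm with performance ratio $12/7<\sqrt3$, whose running time is polynomial in the input length and $k$. The conjecture therefore fails unless $P=NP$. The analysis uses the Gilbert–Pollak inequality, proved in a recent preprint of Bardamov.

**Key Words.** Bottleneck Steiner tree, Approximation algorithm, Steiner ratio.

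## 1. Introduction

Let $X$ be a set of $n\ge2$ points in the Euclidean plane, called *terminals*. A *Steiner tree* for $X$ is a tree with straight edges whose vertices include $X$. Its other vertices are *Steiner points*, and its edges may cross. Cutting the tree at every terminal that is not a leaf yields its *full components*. The tree is *3-restricted* if each full component has at most three terminals.

Think of the terminals as fixed stations and of the Steiner points as relays. The *bottleneck Steiner tree problem* asks for a Steiner tree with at most $k$ Steiner points whose longest edge is as short as possible. Wang and Du [12] gave a 2-approximation and a lower bound of $\sqrt2$, assuming $P\ne NP$. They conjectured that the true threshold is $\sqrt3$. The ratio was lowered to $1.866+\varepsilon$ by Wang and Li [13] and to $\sqrt3+\varepsilon$ by Du, Wang and Xu [5], in both cases with 3-restricted trees.

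We prove the following.

- (a) Restricting to 3-restricted trees can lengthen the longest edge by a factor of $\sqrt{39}/4>1.56$.
- (b) It never lengthens it by a factor of more than $12/7<1.715$.
- (c) For terminals with rational coordinates, there is a deterministic 12/7-approximation that runs in time polynomial in the input length and $k$.

We use two results from the literature. Both (b) and (c) depend on the first, and (c) also depends on the second.

**Gilbert–Pollak inequality** [2, Theorem 1.1]. *A tree in the plane whose vertices include a finite set $Z$ has length at least $\sqrt3/2$ times that of a minimum spanning tree of $Z$.*

The argument for this inequality in [4] has a gap [7]. The proof in [2] appeared as a preprint in December 2026, together with a Lean formalization.

**Weighted linear matroid parity** [8]. *Let the columns of a rational matrix be partitioned into weighted pairs. In deterministic polynomial time one can find a minimum-weight set of pairs whose columns form a basis of the column space, or report that there is none.*

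## 2. A Lower Bound for 3-Restricted Trees

A *$\lambda$-link* is a tree with edges of length at most $\lambda$, whose leaves are two or three terminals and whose other vertices are Steiner points. Its *cost* is its number of Steiner points. Let $\mathrm{cost}_\lambda(X)$ be the least total cost of a family of $\lambda$-links that connects $X$.

Discarding redundant leaves turns such a family into a tree. Hence $\mathrm{cost}_\lambda(X)\le k$ exactly when $X$ has a 3-restricted Steiner tree with at most $k$ Steiner points and no edge longer than $\lambda$. Also, $\mathrm{cost}_\lambda(X\cup Y)\le \mathrm{cost}_\lambda(X)+\mathrm{cost}_\lambda(Y)$ whenever $X$ and $Y$ intersect.

**THEOREM 1.** *There are six terminals that have a Steiner tree with four Steiner points and unit edges, but have $\mathrm{cost}_\lambda\ge5$ for every $\lambda<\sqrt{39}/4$.*

PROOF. Let $\gamma=\arcsin(\sqrt3/4)$. Put terminals at radius $2\cos\gamma=\sqrt{13}/2$ and polar angles $2\pi j/3\pm\gamma$, for $j=0,1,2$. The origin and the three points at radius 1 and angles $2\pi j/3$ give the required tree.

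Any two terminals are at least $\sqrt{39}/4$ apart. Among any three, two subtend an angle of at least $2\pi/3$ at the origin, and so are at least $\sqrt{39}/2$ apart. Thus a link on $i+1$ terminals costs at least $i$, and connecting all six costs at least 5. □

## 3. Walking Around a Tree

In this section we bound the cost of connecting terminals that lie near a given tree. From now on $\alpha=12/7$, a *link* is an $\alpha$-link, and $\mathrm{cost}=\mathrm{cost}_\alpha$. We use two simple constructions.

**(L1)** Two terminals joined by a polygonal path of length $\lambda$ can be connected at cost less than $\lambda/\alpha$. The same cost also connects a third terminal within distance $\alpha/2$ of the path. To see this, place Steiner points along the path at spacing $\alpha$. The third terminal is within $\alpha$ of one of them or of an end of the path.

**(L2)** Suppose one or two terminals lie within distance $s\le1$ of a point $z$. If $m\ge1$ and another terminal $t$ satisfies $|zt|+s\le\alpha(m+1)$, then a link of cost at most $m$ joins them to $t$. Its first Steiner point lies on $zt$ at distance $\min(\alpha-s,|zt|)$ from $z$.

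For $r\ge1$ put
$$\psi(r)=\max_{\varphi\ge0}\,(r\sin\varphi-\varphi)=\sqrt{r^2-1}-\arccos(1/r).$$
This function is increasing and convex, $\psi(1)=0$, and
$$\psi(r)\le0.23\,(r^2-1).\tag{1}$$
Indeed, with $y=\sqrt{r^2-1}$, the difference $y-\arctan y-0.23y^2$ starts at 0 and initially decreases. Its only local maximum for $y>0$ is at $y=1.5129\ldots$, where it is negative.

The next lemma is a version, for unequal radii, of an inequality of Dietze, Kachmar and Lotoreichik [3].

**LEMMA 2.** *Let a simple polygonal arc consist of a segment $zf$ of length $r\ge1$, a path $\Gamma$ from $f$ to $f'$ (possibly a single point), and a segment $f'z'$ of length $r'\ge1$. Suppose $\Gamma$ avoids the open disks of radius $r$ about $z$ and radius $r'$ about $z'$. Let the signed turning angles of the arc sum to $\theta-\pi$. Put*
$$\Delta=|zz'|,\qquad d=\frac{\Delta^2+r^2-r'^2}{2\Delta},\qquad \xi=\max(0,d-\Delta).$$
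*If $d>0$ and $\xi<1$, then*
$$\Delta\le|\Gamma|+\theta+\psi(r)+\psi(r')+\arcsin\xi-\xi.$$

PROOF. Take $z=(0,0)$ and $z'=(\Delta,0)$. The line $H:x=d$ is the radical axis of the two circles. So the union of the closed disks is $C\cup C'$, where $C$ is the part of the first disk with $x\le d$ and $C'$ is the part of the second with $x\ge d$.

The claim is continuous in the data, so we may enlarge the figure slightly, shrink the disks slightly, and perturb the vertices. We may thus assume that $\Gamma$ meets $C\cup C'$ only at its ends, that $f$ is strictly left of $H$ and $f'$ strictly right of it, and that $\Gamma$ crosses $H$ transversally.

As a point $w$ runs along the arc, let $\omega(w)$ and $\omega'(w)$ be the continuous arguments of $w-z$ and $z'-w$, normalized by $\omega(z')=\omega'(z)=0$. The direction of the secant from an earlier point of a simple arc to a later one has a continuous argument on the set of all such pairs. It follows, as in Hopf [6], that the total turning is $\omega'(f')-\omega(f)$. Hence
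$$\theta=\varphi+\varphi',\qquad\text{where }\varphi=\pi/2-\omega(f),\quad \varphi'=\pi/2+\omega'(f').$$

We first reduce to the case where $\Gamma$ crosses $H$ once. The crossings cut $\Gamma$ into an initial piece, a final piece, and *arches*, with equally many arches on each side of $H$. An arch bounds a region together with its *base*, a segment of $H$. For a left arch this region either contains both $C$ and the initial piece, or is disjoint from both. The same holds on the right for $C'$ and the final piece. Call an arch *empty* in the disjoint case.

The base of an innermost empty arch meets neither the disks nor the rest of $\Gamma$. Replace this arch by a segment running just beyond its base. This removes two crossings, keeps the arc simple, and increases its length by an arbitrarily small amount at most. It preserves $\omega(f)$ and $\omega'(f')$, because the region contains neither $z$ nor $z'$.

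When no empty arch remains, the left arches are nested around the first crossing, which is therefore the median crossing along $H$. Likewise the last crossing is the median. So there is just one crossing, say $w$.

Let $w$ split $\Gamma$ into $\Gamma_1$ and $\Gamma_2$. From $w$ to $z'$ the arc stays in the half-plane $x>0$, so $|\omega(w)|<\pi/2$. If $\varphi\ge0$, then $|\Gamma_1|\ge d-r\sin\varphi$, since $f$ has abscissa $r\sin\varphi$. If $\varphi<0$, then $\Gamma_1$ uses length at least $r|\varphi|$ before $\omega$ first equals $\pi/2$, and length at least $d$ afterwards. In both cases
$$|\Gamma_1|+\varphi\ge d-\psi(r).$$
If $d<\Delta$, the symmetric argument gives $|\Gamma_2|+\varphi'\ge\Delta-d-\psi(r')$, and the lemma follows.

Suppose $d\ge\Delta$. The segment from $z'$ to $(d,0)$ lies in both open disks, so $\Gamma_1$ avoids it. So does $zf$, since $f$ is left of $H$. Hence $|\omega'(w)|<\pi$. Also $\cos\omega'(w)\ge-\xi$, which gives $\omega'(w)\ge-\pi/2-\arcsin\xi$. Since $\Gamma_2$ stays at distance at least 1 from $z'$, we get $|\Gamma_2|+\varphi'\ge-\arcsin\xi$. Adding the two bounds finishes the proof. □

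**LEMMA 3.** *Let $X$ consist of $L\ge3$ terminals, pairwise more than $\alpha$ apart. Let $S$ be a polygonal tree embedded in the plane, possibly a single point, such that each $t\in X$ has distance $r(t)\in[1,2]$ from $S$. Put*
$$u(t)=r(t)^2-1,\qquad \sigma(t)=0.231\,u(t),\qquad \tau(t)=0.091\max\bigl(0,u(t)-\tfrac{120}{49}\bigr),$$
$$\Phi=2|S|+2\pi+\sum_{t\in X}\bigl(\sigma(t)+\tau(t)\bigr).$$
*Then $X$ has a cyclic order with the following properties.*

*(i) If consecutive terminals $t,t'$ are more than $2\alpha$ apart, then*
$$\alpha\,\mathrm{cost}(X)<\Phi-2\alpha+\sigma(t)-\tau(t)+\sigma(t')-\tau(t').$$

*(ii) If $L$ is odd, then $\alpha\,\mathrm{cost}(X)<(1-1/L)\,\Phi$.*

PROOF. Join each terminal by a *spoke* to a nearest point of $S$, its *foot*. Every point of a spoke other than the terminal has the foot as its only nearest point of $S$. So if two spokes met outside $S$, one would contain the other's terminal, and the two terminals would be at most 1 apart. Thus $S$ and the spokes form a plane tree. Prune it until its leaves are exactly the terminals, and let $t_1,\dots,t_L$ be their counterclockwise order.

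The tree path from $t_i$ to $t_{i+1}$ consists of two spokes and a path $\Gamma_i\subseteq S$. Write its total turning as $\theta_i-\pi$, and put $g_i=|\Gamma_i|+\theta_i$. At a nonleaf vertex of degree $\delta$, the turning angles of these paths sum to $(2-\delta)\pi$. Over all nonleaf vertices they sum to $(2-L)\pi$. Hence
$$\sum_i g_i\le2|S|+2\pi .$$

Let $\hat t$ be the point of the spoke of $t$ at distance $\hat r(t)=\max(1,r(t)-\alpha/2)$ from the foot. Then $|t\hat t|\le\alpha/2$. Since $\psi$ is convex and $\psi(8/7)<0.048$, we have $\psi(\hat r(t))\le\tau(t)$. We claim that if $\{t,t'\}=\{t_i,t_{i+1}\}$, then
$$|tt'|\le g_i+\sigma(t)+\sigma(t'),\qquad |t\hat t'|\le g_i+\sigma(t)+\tau(t').\tag{2}$$

Apply Lemma 2 with $z=t$ and $r=r(t)$, and with $z'=t'$ or $z'=\hat t'$. Reversing and reflecting the arc preserves its turning, so its direction is immaterial. The two open disks avoid $S$. When $z'=t'$ we may assume $r(t)\ge r(t')$, so $d>0$. When $z'=\hat t'$, we have $d>0$ because $\Delta>6/7$ and $r'\le8/7$.

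Write $R=r(t')$. The foot of $t'$ is at distance at least $r$ from $t$, and $|tt'|>\alpha$. Stewart's theorem therefore gives
$$2\Delta(d-\Delta)=r^2-r'^2-\Delta^2\le\frac{r'}{R}\bigl(r^2-\alpha^2-R(2r'-R)\bigr).$$
There are three possibilities: $r'=R$; or $r'=1$ and $R\le13/7$; or $r'=R-6/7$ and $R\ge13/7$. In each of them $R(2r'-R)\ge13/49$. The right side is at most $0.07$, $0.43$ and $0.46$, respectively.

If $\xi>0$, it follows that $r^2>3.2$. Moreover $\Delta\ge1$: this is clear for $z'=t'$, and otherwise $\Delta^2>3.2-(8/7)^2-0.46$. So $\xi\le0.23$, and $\arcsin\xi-\xi<0.0022<0.001\,u(t)$. Together with (1), this proves (2).

For (i), number the terminals so that $\{t,t'\}=\{t_L,t_1\}$. Form two polygonal paths from $t_1,\dots,t_L$. In one, replace $t_i$ by $\hat t_i$ for each even $i$ with $1<i<L$. In the other, do so for each odd such $i$. By (L1), either path connects $X$ at cost less than its length divided by $\alpha$. By (2), their average length is at most
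$$\sum_{i<L}g_i+\sigma(t_1)+\sigma(t_L)+\sum_{1<i<L}\bigl(\sigma(t_i)+\tau(t_i)\bigr).$$
Also $g_L>2\alpha-\sigma(t_1)-\sigma(t_L)$ by (2). This gives (i).

For (ii), the $L$ paths $t_{i-1}\hat t_it_{i+1}$ have total length at most $2\Phi$. Starting anywhere in the cyclic order, $(L-1)/2$ alternate paths connect $X$ by (L1). Average over the starting point. □

## 4. An Upper Bound for 3-Restricted Trees

We now show that edges of length $\alpha$ suffice to make a tree with unit edges 3-restricted. The idea is to cut the tree at the Steiner points adjacent to terminals. A piece with many edges per terminal is handled by the Gilbert–Pollak inequality, and a piece with few by Lemma 3.

A *frame* is a tree with edges of length at most 1, some of whose leaves carry an *item*. An item is a set of one or two terminals within distance 1 of its leaf, and is called a *single* or a *pair* accordingly. The items must be disjoint, and at least one must be a single. The vertex of a one-vertex tree counts as a leaf.

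A frame with $e$ edges is *bad* if connecting its terminals costs at least $e+1$. We shall show that no frame is bad. Suppose otherwise, and fix a bad frame $F$ with the fewest edges and, subject to that, the fewest terminals. Let it have $e$ edges, $p$ singles and $q$ pairs, and put $b=p+q$. Fix a single $\{t^*\}$ as the *root*.

A nonleaf vertex is *inner*, and so is an edge joining two inner vertices. The *leg* of an item is the path from its leaf to the nearest vertex of degree at least 3.

**LEMMA 4.** *The frame $F$ has the following properties.*

*(a) Every leaf carries an item, and $b\ge3$.*

*(b) Any two terminals are more than $\alpha$ apart.*

*(c) A nonroot item whose leg has $h$ edges cannot be joined to another terminal by a link of cost at most $h$.*

*(d) Every terminal is at distance more than 1 from every inner vertex.*

*(e) Let $vw$ be an inner edge, with $w$ farther from the root. If some terminal is within distance 2 of both $v$ and $w$, then it belongs to a pair and $w$ has degree at least 3. No point is within distance 1 of $v$, of $w$, and of two terminals.*

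PROOF. In each case a violation lets us connect the terminals at cost at most $e$, using smaller frames.

(a) A leaf without an item can be deleted. If $b=1$, the cost is 0. If $b=2$, then $t^*$ is within $e+1$ of the other leaf, and (L2) applies with $m=e$ because $e+2\le\alpha(e+1)$.

(b) Of two terminals at distance at most $\alpha$, delete one that is not $t^*$. It can be reattached at cost 0.

(c) Delete the item and its leg.

(d) Suppose $|tv|\le1$ for a terminal $t$ and an inner vertex $v$. Remove $t$ from its item. Split $F$ at $v$ into subtrees having $v$ as a leaf, and let $v$ carry $\{t\}$ in each. These are smaller frames that share $t$ and have $e$ edges in total.

(e) Let $F_v$ and $F_w$ be the components of $F-vw$. Each has at least one edge, and they have $e-1$ edges in total. Let $t$ be within distance 2 of $v$ and $w$. We can give the component not containing $t$ a new leaf that carries $\{t\}$, placed midway between $t$ and $v$ or $w$. This yields two smaller frames that share $t$ and have $e$ edges in total, provided the component containing $t$ has a single. So $t$ must lie in $F_w$, and all items of $F_w$ must be pairs.

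If $w$ has degree 2, add the new leaf to $F_v$ as before, and delete from $F_w$ both $w$ and the partner of $t$. We obtain two frames with $e-1$ edges in total. The partner is reattached to $t$ at cost 1.

Finally, suppose a point $y$ is within distance 1 of $v$, $w$ and two terminals $t,t'$. Both terminals belong to pairs of $F_w$. Attach $y$ to $v$ as a leaf of $F_v$ carrying $\{t,t'\}$, and remove $t$ from its pair in $F_w$. We obtain two smaller frames that share $t'$ and have $e$ edges in total. □

Let $\ell=e-b$ be the number of inner edges.

**LEMMA 5.** $\ell<2q+\frac43p-3.59$. *In particular, $\ell\le2q-3$ if $p=1$.*

PROOF. For an item $I$, let $z_I$ be its midpoint and $s_I$ half its diameter. Thus $s_I=0$ for a single and $6/7<s_I\le1$ for a pair. The distance from $z_I$ to the leaf of $I$ is at most $o_I=\sqrt{1-s_I^2}$.

Take a minimum spanning tree of the points $z_I$, directed toward $t^*$. For a nonroot item $I$, let $M_I$ be the length of the edge to its parent. By the Gilbert–Pollak inequality,
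$$\frac1\alpha\sum_I M_I\le\mu\Bigl(e+\sum_I o_I\Bigr),\qquad \mu=\frac{2}{\sqrt3\,\alpha}=0.67357\ldots.$$

Let $D_I$ be the distance from $z_I$ to the nearest terminal of the parent item. Then $D_I^2\le M_I^2+1$, and $D_I=M_I$ if the parent is the root. Let $m_I\ge1$ be the least integer with $D_I+s_I\le\alpha(m_I+1)$. By (L2), all terminals can be connected at cost $\sum m_I$.

By Lemma 4(c), $m_I\ge2$. Hence $\alpha m_I<D_I+s_I$ and $D_I>2\alpha-s_I$. Since $D-\sqrt{D^2-1}$ is decreasing in $D$, the quantity $(D_I-M_I)/\alpha$ is less than $0.126$ for a pair and less than $0.087$ for a single. Also, $\mu o_I+s_I/\alpha$ is less than $0.674$ for a single. For a pair it is decreasing in $s_I\ge6/7$, and so is less than $0.847$.

At least one item has the root as its parent. Summing, we get
$$e+1\le\sum m_I<\mu(e+1)+0.973q+0.761(p-1)-0.087.$$
Therefore $e+1<2.982q+2.332p-2.598$, and the lemma follows. □

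We need one inequality about a pair $\{a,a'\}$ with leaf $c$. If $|cx|\le\delta$ and $A,B\ge0$, then
$$A|ax|^2+B|a'x|^2\le(A+B)(\delta^2+1)+2\delta\sqrt{(A+B)^2-AB\alpha^2}.\tag{3}$$
To prove it, expand the left side about $c$ and use
$$|A(a-c)+B(a'-c)|^2=(A+B)\bigl(A|ac|^2+B|a'c|^2\bigr)-AB|aa'|^2.$$

**LEMMA 6.** *We have $p=1$, $q=2$ and $\ell\le1$.*

PROOF. We first build a tree $S$ for Lemma 3, starting from the inner vertices and edges of $F$.

Suppose an inner edge $vw$ meets the open unit disk about a terminal. By Lemma 4(d), it does so in a chord. The cap cut off by this chord lies within distance 1 of both $v$ and $w$. By Lemma 4(e), the cap is disjoint from the closed unit disks of all other terminals. Replace each such chord by a circumscribed polygonal path close to its minor arc.

These arcs are at most $\pi/3$ times as long as their chords, so each modified edge grows by less than $0.0475$. By Lemma 4(e), the modified edges have distinct lower ends of degree at least 3. So there are at most $b-2$ of them. Subdivide the resulting network at all intersections and chord ends, and let $S$ be a spanning tree of it.

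Every terminal has $r(t)\ge1$. Every terminal is within distance 2 of the inner vertex adjacent to its leaf, so $r(t)\le2$. If any edge was modified, some terminal of a pair has $r(t)=1$.

Give each terminal the weight $\sigma+\tau\le\max(0.231u,\ 0.322u-0.222)$. When Lemma 3(i) is used, call its two terminals *ends*. Each end then has weight $2\sigma=0.462u$ instead. For a single, $u\le3$. For a pair, (3) with $\delta=1$ gives
$$Au(a)+Bu(a')\le A+B+2\sqrt{(A+B)^2-AB\alpha^2}.$$
Applying this to each combination of the linear pieces gives the following upper bounds on the weight of an item.

| Item | Without an end | With an end |
|---|---|---|
| single | 0.744 | 1.386 |
| pair | 0.938 | 1.510 |

The two ends are more than $2\alpha$ apart, so they lie in different items. A pair having a terminal with $r(t)=1$ obeys the bounds for a single, which saves at least $0.124$. Put
$$\kappa=\max\bigl(0,\ 0.095(b-2)-0.124\bigr).$$
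Then
$$\Phi\le2\ell+2\pi+0.744p+0.938q+\kappa.\tag{4}$$
The same bound holds for $\Phi$ plus the end terms in Lemma 3(i), provided we add $E$ on the right, where $E=1.214$ if $p=1$ and $E=1.284$ if $p\ge2$.

*Case 1: two consecutive terminals are more than $2\alpha$ apart.* The cost is at least $\ell+p+q+1$, so Lemma 3(i) gives
$$0.9702p+0.7762q<0.2858\,\ell+1.1404+E+\kappa.\tag{5}$$
If $p=1$, inserting $\ell\le2q-3$ gives $0.2046q<0.5268+\kappa$. This fails for $q\ge3$. So $q=2$, and $\ell\le1$ by Lemma 5.

If $p\ge2$, inserting Lemma 5 gives $0.589p+0.2046q<1.3984+\kappa$. This fails for $b\ge4$, and also for $(p,q)=(3,0)$. For $(p,q)=(2,1)$, Lemma 5 gives $\ell\le1$, and then (5) implies $2.7166<2.7102$. So $p\ge2$ is impossible.

*Case 2: all consecutive terminals are at most $2\alpha$ apart.* By Lemma 4(c), there is no nonroot single. So $p=1$ and $L=2q+1$. Joining consecutive terminals costs at most $2q$. Hence $e+1=2q-j$ for some $j\ge0$, that is, $\ell=q-2-j$.

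If $q\ge3$, then (4) gives
$$\Phi\le3.033q+2.809-2j\le\alpha(2q+1)-2j.$$
Also $4q\ge\alpha(2q+1)$ for $q\ge3$. By Lemma 3(ii), the cost is less than
$$2q-\frac{4q}{\alpha(2q+1)}\,j\le e+1,$$
a contradiction. So $q=2$ and $\ell=0$. □

**LEMMA 7.** *The terminals of any frame with $e$ edges can be connected at cost at most $e$.*

PROOF. It remains to exclude the two cases left by Lemma 6.

Suppose $\ell=1$. Then $e=4$, and exactly one leg has two edges. If it belongs to a pair, the leaf of that pair is within distance 4 of $t^*$. Since $5\le3\alpha$, (L2) contradicts Lemma 4(c). So the long leg belongs to the root, and the same argument joins one pair to $t^*$ at cost 2.

The leaves of the two pairs are at most 2 apart. By (3) with $A=B$, some terminal of the first pair is within $2.66$ of the second leaf. By (3) again, it is within $3.29<2\alpha$ of a terminal of the second pair. Two more links of cost 1 therefore connect everything. The total is 4, so $F$ is not bad.

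Suppose $\ell=0$. Then $e=3$, and there is one inner vertex $x$. For a terminal $t$ put $w=|tx|^2\in(1,4]$. The disk of radius $\alpha$ about $t$ covers an arc of the circle of radius $1/2$ about $x$. The half-angle of this arc is
$$\eta(w)=\arccos\frac{w-K}{\sqrt w},\qquad K=\alpha^2-\tfrac14,$$
with $\eta=\pi$ when the fraction is below $-1$. Where $\eta<\pi$, the function
$$-\eta'(w)=\frac{1+K/w}{2\sqrt{w-(w-K)^2}}$$
is log-convex. Its value is $0.5564\ldots$ at $w=3$ and $0.5536\ldots$ at $w=4$. So it is at least its value at 3 for $w\le3$, and at most that value for $3\le w\le4$. Hence $\eta$ lies above its tangent at $w=3$ throughout $(1,4]$. Also $\eta(3)>1.39$.

By (3), the two values of $w$ in a pair sum to less than $6.061$. So the sum of $w-3$ over the five terminals is at most $1.122$, and
$$\sum\eta>5\cdot1.39-0.557\cdot1.122>2\pi.$$
The arcs thus have total angle more than $4\pi$, and some point is within $\alpha$ of three terminals. By Lemma 4(c), these three do not include a whole pair. So they are $t^*$ and one terminal from each pair. This link and one link within each pair connect everything at cost 3. Again $F$ is not bad. □

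**THEOREM 8.** *If $X$ has a Steiner tree with $k$ Steiner points and edges of length at most 1, then it has a 3-restricted Steiner tree with at most $k$ Steiner points and edges of length at most $12/7$.*

PROOF. We show $\mathrm{cost}(X)\le k$ by induction on $|X|+k$. The case $|X|=1$ is trivial. We can delete Steiner leaves and treat full components separately, so assume that the leaves are exactly the terminals. We may also assume that the terminals are pairwise more than $\alpha$ apart, since otherwise one can be deleted and reattached at cost 0. Then $k\ge1$.

Suppose a Steiner point $c$ is adjacent to three terminals $a_1,a_2,a_3$. Any two of them subtend more than $110^\circ$ at $c$. So every direction from $c$ is within $70^\circ$ of the direction of some $a_i$. Since $2\alpha\cos70^\circ>1$, every point within $\alpha$ of $c$ is within $\alpha$ of some $a_i$.

Delete the $a_i$ and make $c$ a terminal. By induction, the new instance has cost at most $k-1$. In each link that ends at $c$, replace $c$ by a suitable $a_i$. Then join the three $a_i$ by a link of cost 1.

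We may therefore assume that every Steiner point is adjacent to at most two terminals. Call it *loaded* if it is adjacent to at least one. The Steiner points span a tree with $k-1$ edges. Root this tree at a loaded point, and connect the terminals adjacent to that point at cost at most 1.

Cut the tree at all loaded points, so that each piece has loaded leaves and no other loaded points. In each piece, let the leaf nearest the root carry one of its terminals, and let every other leaf carry all its terminals. Each piece is then a frame. Applying Lemma 7 to the pieces, from the root down, connects $X$ at total cost at most $1+(k-1)$. □

## 5. A 12/7-Approximation Algorithm

It remains to compute a best 3-restricted tree. As in [5] and [13], we treat this as a spanning tree problem in a hypergraph. Its reduction to matroid parity is a standard one; compare [10] and [11].

We may assume that a link on two terminals $t_1,t_2$ is a straight path with $n_1$ equal edges. It costs $n_1-1$, and exists when $\lambda\ge|t_1t_2|/n_1$. Similarly, a link on three terminals is a center with three straight paths of $n_1,n_2,n_3\ge1$ edges. It costs $n_1+n_2+n_3-2$, and exists when
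$$\lambda\ge\min_x\max_i\,|xt_i|/n_i.$$
Call these bounds on $\lambda$, over all links of cost at most $k$, the *thresholds*. There are polynomially many in $n$ and $k$. For rational input, the thresholds and optimal centers are algebraic of bounded degree, and can be computed and compared exactly in polynomial time.

> 1. Compute and sort the thresholds.
> 2. For each threshold $\lambda$, weight every pair and triple of terminals by the cost of its cheapest $\lambda$-link. Omit those of weight more than $k$.
> 3. For each $\lambda$, find a minimum-weight spanning tree of this hypergraph, if one exists.
> 4. Output the links of the tree for the least $\lambda$ at which the weight is at most $k$.

**Fig. 1.** Computing an optimal 3-restricted Steiner tree.

**LEMMA 9.** *The algorithm in Figure 1 finds a 3-restricted Steiner tree with at most $k$ Steiner points whose longest edge is as short as possible. It can be implemented deterministically in time polynomial in the input length and $k$.*

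PROOF. The optimal value is a threshold, so only Step 3 needs explanation. For each $j<n$ we find the best tree that uses exactly $j$ two-element hyperedges.

Work in $V\oplus\mathbb Q^j$, where $V$ is the space of vectors in $\mathbb Q^X$ with coordinate sum zero. Let $\mathbf e_a$ be the unit vector of terminal $a$. Represent a triple $\{a,a',a''\}$ by the two columns $(\mathbf e_a-\mathbf e_{a'},0)$ and $(\mathbf e_a-\mathbf e_{a''},0)$. Represent the $i$th pair $\{a,a'\}$ by $(\mathbf e_a-\mathbf e_{a'},0)$ and $(0,(1,i,\dots,i^{j-1}))$.

Any $j$ of these Vandermonde vectors are independent. So a set of hyperedges gives a basis of $V\oplus\mathbb Q^j$ exactly when it is a spanning tree with $j$ pairs. Weighted linear matroid parity finds the cheapest such set. □

Scale the instance so that the optimum is 1. Theorem 8 and Lemma 9 then give our main result.

**THEOREM 10.** *For terminals with rational coordinates in the Euclidean plane, the bottleneck Steiner tree problem with $k$ Steiner points has a deterministic approximation algorithm with performance ratio $12/7$. Its running time is polynomial in the input length and $k$.*

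## 6. Discussion

Since $12/7<\sqrt3$, the threshold conjectured in [12] is not the true one unless $P=NP$. We have not improved the hardness bound, so the threshold is now known to lie between $\sqrt2$ and $12/7$. By Theorems 1 and 8, the exact ratio of 3-restricted trees lies between $\sqrt{39}/4$ and $12/7$. In particular, no algorithm confined to such trees can reach $\sqrt2$. Our algorithm is also much slower than the near-linear one of [12].

For the rectilinear plane, Wang and Du [12] showed that the ratio 2 is optimal unless $P=NP$. In the Euclidean plane, Li, Zhu and Ma [9] obtained $\sqrt2+\varepsilon$ for the special case in which no two Steiner points are adjacent in the optimal tree. Bandyapadhyay et al. [1] solve the general problem exactly in time $k^{O(k)}n^{O(1)}$.

## References

[1] S. Bandyapadhyay, W. Lochet, D. Lokshtanov, S. Saurabh, and J. Xue, Euclidean bottleneck Steiner tree is fixed-parameter tractable, *Proc. SODA*, 2024; arXiv:2312.01589.

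[2] I. Bardamov, The Steiner ratio of the Euclidean plane, arXiv:2612.20640, 2026.

[3] C. Dietze, A. Kachmar, and V. Lotoreichik, Isoperimetric inequalities for inner parallel curves, arXiv:2311.18413, 2023.

[4] D.-Z. Du and F. K. Hwang, A proof of the Gilbert–Pollak conjecture on the Steiner ratio, *Algorithmica* **7** (1992), 121–135.

[5] D.-Z. Du, L. Wang, and B. Xu, The Euclidean bottleneck Steiner tree and Steiner tree with minimum number of Steiner points, *Proc. COCOON*, LNCS 2108, 2001, 509–518.

[6] H. Hopf, Über die Drehung der Tangenten und Sehnen ebener Kurven, *Compositio Mathematica* **2** (1935), 50–62.

[7] A. O. Ivanov and A. A. Tuzhilin, The Steiner ratio Gilbert–Pollak conjecture is still open, *Algorithmica* **62** (2012), 630–632.

[8] S. Iwata and Y. Kobayashi, A weighted linear matroid parity algorithm, *Proc. STOC*, 2017; *SIAM Journal on Computing* **51** (2022).

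[9] Z.-M. Li, D.-M. Zhu, and S.-H. Ma, Approximation algorithm for bottleneck Steiner tree problem in the Euclidean plane, *Journal of Computer Science and Technology* **19** (2004), 791–794.

[10] L. Lovász, Matroid matching and some applications, *Journal of Combinatorial Theory, Series B* **28** (1980), 208–236.

[11] H. J. Prömel and A. Steger, A new approximation algorithm for the Steiner tree problem with performance ratio 5/3, *Journal of Algorithms* **36** (2000), 89–101.

[12] L. Wang and D.-Z. Du, Approximations for a bottleneck Steiner tree problem, *Algorithmica* **32** (2002), 554–561.

[13] L. Wang and Z. Li, An approximation algorithm for a bottleneck $k$-Steiner tree problem in the Euclidean plane, *Information Processing Letters* **81** (2002), 151–156.
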